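\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically sharp lower bounds for the inverse Jacobian\\ of a close-to-critical Markovian binary tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-14mm}
\begin{abstract}
Consider a supercritical Markovian Binary Tree (MBT) with $n$ phases whose mean matrix is irreducible and has spectral radius $1+\eps$.
Let $L$ be the Jacobian of its quadratic vector equation at the extinction probability.
We ask how close to singular a small $\eps$ forces $L$ to be.
We prove that the infimum of $\eps\|L^{-1}\|_\infty$ over such trees is asymptotic to $2(\log n)/n$ as $n\to\infty$.
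If $n$ is unrestricted and the spectral radius is at most $1+\eps$, the infimum of $\|L^{-1}\|_\infty$ is asymptotic to
$2\log\log(1/\eps)/(\eps\log(1/\eps))$ as $\eps\to0$.
We also prove that $\eps\ge(2^{1/n}-1)(1-\rho(I-L))$.
Among irreducible supercritical $n$-type Galton--Watson processes with finite means, this inequality describes exactly which pairs of spectral radii occur.

\vspace{2mm}\noindent\textbf{Keywords.} Markovian binary tree, quadratic vector equation, extinction probability, Perron root, M-matrix
\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with notation.
Inequalities between vectors or matrices are entrywise, and $e$ is the vector of ones.
We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the infinity norm and $\log$ for the natural logarithm.

In a Markovian Binary Tree (MBT) with $n$ phases, an individual in phase $i$ either dies childless, with probability $a_i$,
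or is succeeded by two individuals in phases $j$ and $k$, with probability $b_{ijk}$.
Arrange the $b_{ijk}$ in a matrix $B\in\mathbb{R}^{n\times n^2}$, so that $a+B(e\otimes e)=e$.
The vector $x^*$ of extinction probabilities is the least nonnegative solution of the Quadratic Vector Equation (QVE)
\begin{equation}\label{qve}
x=a+B(x\otimes x);
\end{equation}
see \cite{bkt}. Put
\begin{equation}\label{RJL}
R=B(e\otimes I+I\otimes e),\qquad J=B(x^*\otimes I+I\otimes x^*),\qquad L=I-J,\qquad \eps=\rho(R)-1 .
\end{equation}
As in \cite{gcqx}, we call the tree an SPR-MBT (supercritical and positive regular) if $R$ is irreducible and $\eps>0$.

The difficulty of \eqref{qve} is usually described by $\eps$, which can be read from the data.
Convergence and error estimates, however, involve the Jacobian $L$.
The rate of the basic fixed point iteration is governed by $\rho(J)$ \cite{poloni}, and Newton's method inverts matrices that converge to $L$ \cite{hlr}.
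The perturbation bound of Guo, Cai, Qian and Xu \cite{gcqx}, as well as its range of validity, depends on $\|L^{-1}\|$.
So we ask: \emph{how close to singular does a small $\eps$ force $L$ to be?}

For $n=1$ we have $1-\rho(J)=\eps$ and $\|L^{-1}\|=1/\eps$.
In Tables 1 and 2 of \cite{gcqx}, the product $\eps\|L^{-1}\|$ stays between $1.2$ and $2.1$.
Remark 2.1(3) of that paper derives $\rho(R+J)=2$ and infers
\begin{equation}\label{claim}
\rho(R)+\rho(J)\ge2,
\end{equation}
which would give $\|L^{-1}\|\ge1/\eps$ for every SPR-MBT.
But the spectral radius is not subadditive, and \eqref{claim} fails already for $n=2$ (Example~\ref{ex:two}).
The theorems of \cite{gcqx} do not depend on this step.

The other work we know of does not give a uniform comparison between $\eps$ and $L$.
Meini and Poloni \cite{mp} interpret $e-x^*$ as a Perron vector and study families of trees that tend to one fixed irreducible critical tree.
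Etessami, Stewart and Yannakakis \cite{esy} use $e-x^*$ as a subinvariant vector of $J$ and of $(R+J)/2$, and obtain bounds in terms of the bit size of the coefficients.
We take this use of $e-x^*$ from these papers.
When $x^*>0$, the matrix $J$ is diagonally similar to the mean matrix of the process conditioned on extinction.
Gwynne and Liu \cite{gl} study the existence and uniqueness of a supercritical process with a prescribed conditioned process.

We answer the question in two ways. For the spectral radius, Theorem~\ref{thm:spec} replaces \eqref{claim} by
\[
\eps\ge(2^{1/n}-1)(1-\rho(J)).
\]
This holds for all irreducible supercritical $n$-type Galton--Watson processes with finite means, and the constant is optimal in that class.
For SPR-MBTs with $n\ge2$ it cannot be raised above $2^{1/(n-1)}-1$.
In particular, no bound of this kind is independent of $n$.

For the norm there is a bound independent of $n$, and this is our main result. For $\ell>1$ define
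\begin{equation}\label{defE}
\mathcal E(n,\ell)=\inf\{\eps:\ \text{SPR-MBTs with $n$ phases and }\|L^{-1}\|\le\ell\},\qquad N=n(1-\ell^{-1/n}).
\end{equation}
The number $N$ is at most $\min\{n,\log\ell\}$. It tends to $n$ as $\ell\to\infty$ and to $\log\ell$ as $n\to\infty$.
Theorems~\ref{thm:norm} and~\ref{thm:sharp} show that, as $N\to\infty$ and uniformly in $n$ and $\ell$,
\[
\mathcal E(n,\ell)=\frac{2}{N\ell}\bigl(\log N-\log\log N+O(1)\bigr).
\]
Thus $\|L^{-1}\|$ can be of smaller order than $1/\eps$, but only by a factor of order $\log\log(1/\eps)/\log(1/\eps)$.

Section~\ref{sec:bounds} proves the two bounds.
Section~\ref{sec:ex} constructs the trees that show their sharpness, and Section~\ref{sec:conc} concludes.

\section{The spectral bound and the norm bound}\label{sec:bounds}

We collect three lemmas and then treat the two bounds in turn.
Standard facts about nonnegative matrices and M-matrices are used as in \cite{bp}.

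\subsection{Preliminary}

Let $f$ be the offspring generating function of an $n$-type Galton--Watson process with finite means.
Its extinction probability $x^*$ is the increasing limit of the iterates $f^k(0)$ \cite{an}.
Hence $x^*\le z$ whenever $z\ge0$ and $f(z)\le z$. Put
\[
R=f'(e),\qquad J=f'(x^*),\qquad L=I-J,\qquad \eps=\rho(R)-1,\qquad y=e-x^*.
\]
For $f(x)=a+B(x\otimes x)$ this agrees with \eqref{RJL}.

The first lemma is essentially known \cite{an,esy,hlr}.
We include a proof because we allow $R$ to be periodic and $x^*$ to have zero entries.

\begin{lemma}\label{lem:basic}
If $R$ is irreducible and $\eps>0$, then
\[
y>0,\qquad (R-J)y\ge2Ly\ge0,\qquad \rho(J)<1 .
\]
In particular $L^{-1}\ge I$.
\end{lemma}

\begin{proof}
Let $v>0$ be a right Perron vector of $R$.
For small $t>0$ we have $f(e-tv)=e-t(1+\eps)v+o(t)\le e-tv$, so $y\ge tv>0$.

Expand $f(x^*+ty)=x^*+\sum_{k\ge1}c_kt^k$ for $0\le t\le1$. The vectors $c_k$ are nonnegative, and
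$y=\sum_{k\ge1}c_k$, $Jy=c_1$, $Ry=\sum_{k\ge1}kc_k$. Therefore
\[
Ly=\sum_{k\ge2}c_k\ge0,\qquad (R-J)y=\sum_{k\ge2}kc_k\ge2Ly .
\]
Since $Jy\le y$, we have $\rho(J)\le1$.
Suppose that $u^\top J=u^\top$ with $u\ge0$, $u\ne0$.
Then $u^\top c_k=0$ for $k\ge2$, so $u^\top(R-J)y=0$.
As $R\ge J$ and $y>0$, this gives $u^\top R=u^\top$.
Multiplying by $v$ gives $\eps=0$, a contradiction.
\end{proof}

The second lemma follows from the classical path product inequality for inverse M-matrices \cite{js}.

\begin{lemma}\label{lem:adj}
If $L$ is a nonsingular M-matrix and $t\ge0$, then
\[
(L+tI)^{-1}\ge \frac{L^{-1}}{\det(I+tL^{-1})}.
\]
\end{lemma}

\begin{proof}
Let $X=(L+tI)^{-1}$. It suffices to show that $\det(L+tI)X$ is entrywise nondecreasing in $t$.
Its derivative is $\det(L+tI)(\tr(X)X-X^2)$.
The determinant is positive, and the $(i,j)$ entry of the second factor is
$\sum_k(X_{kk}X_{ij}-X_{ik}X_{kj})$.
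The terms with $k\in\{i,j\}$ vanish.
For any other $k$, delete row and column $k$ from $L+tI$.
The result is a nonsingular M-matrix whose inverse has $(i,j)$ entry $X_{ij}-X_{ik}X_{kj}/X_{kk}$.
So this number is nonnegative.
\end{proof}

The third lemma allows us to use reducible trees as examples.

\begin{lemma}\label{lem:approx}
Every MBT with $\rho(R)>1$ and $\rho(J)<1$ is a limit of SPR-MBTs with the same $n$ and with $a>0$, $B>0$,
along which $x^*$, $R$, $J$ and $L^{-1}$ converge to those of the given tree.
\end{lemma}

\begin{proof}
Take convex combinations of the given data with those of a fixed MBT with positive data, and let the weight of the latter tend to zero.
These trees are eventually SPR-MBTs. Let $\tilde x^*$ denote their extinction probabilities.
For $z=x^*+tL^{-1}e$ and small $t>0$ we have $f(z)=z-te+O(t^2)<z$.
For each such $t$ this inequality persists for nearby data, so $\limsup\tilde x^*\le x^*$.
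Each $f^k(0)$ is continuous in the data, so $\liminf\tilde x^*\ge x^*$.
The remaining assertions follow by continuity.
\end{proof}

\subsection{A spectral bound}

\begin{theorem}\label{thm:spec}
Consider an $n$-type Galton--Watson process whose mean matrix $R$ is finite and irreducible, with $\eps>0$; for instance, an SPR-MBT. Then
$\det(I+\eps L^{-1})\ge2$, and consequently
\begin{equation}\label{spec}
\eps\ge(2^{1/n}-1)(1-\rho(J)).
\end{equation}
Conversely, every pair $(\eps,\rho(J))$ in $(0,\infty)\times[0,1)$ that satisfies \eqref{spec} occurs for some such Galton--Watson process.
\end{theorem}

\begin{proof}
Let $u>0$ be a left Perron vector of $R$, so that $u^\top(R-J)=u^\top(L+\eps I)$.
Since $R-J\ge0$ and $Ly\ge0$, Lemmas~\ref{lem:adj} and~\ref{lem:basic} give
\[
u^\top Ly=u^\top(R-J)(L+\eps I)^{-1}Ly
\ge\frac{u^\top(R-J)y}{\det(I+\eps L^{-1})}
\ge\frac{2u^\top Ly}{\det(I+\eps L^{-1})}.
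\]
The vector $Ly$ is nonnegative and nonzero, so $u^\top Ly>0$ and the determinant is at least $2$.
Every eigenvalue of $L^{-1}$ has modulus at most $1/(1-\rho(J))$.
Hence $(1+\eps/(1-\rho(J)))^n\ge2$, which is \eqref{spec}.

For the converse, let $0\le r<1$ and $\eps\ge(2^{1/n}-1)(1-r)$.
Let $\gamma$ be the generating function of a law on $\{2,3,\dots\}$ with mean $\beta=(1+\eps/(1-r))^n\ge2$, and set
\[
f_i(x)=rx_i+(1-r)x_{i+1}\quad(i<n),\qquad f_n(x)=rx_n+(1-r)\gamma(x_1).
\]
Then $x^*=0$, and $J$ is triangular with all diagonal entries equal to $r$.
The matrix $R$ is irreducible, and $\rho(R)=r+(1-r)\beta^{1/n}=1+\eps$.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item For fixed $n$, \eqref{spec} shows that $\rho(R)\to1$ forces $\rho(J)\to1$.
So the qualitative conclusion drawn from \eqref{claim} in \cite{gcqx} is correct.

\item Among the individuals with an infinite line of descent, the time to the first branching has a discrete phase-type law of order $n$.
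In the extremal process it is a sum of $n$ identical geometric stages.
Theorem~\ref{thm:spec} is in this sense a branching counterpart of the extremal properties of the Erlang law \cite{oc,hhht}.

\item For $n\ge2$ there is no upper bound on $\|L^{-1}\|$ in terms of $\eps$.
Indeed, $n$ uncoupled one-phase trees, one with mean $1+\eps$ and the others with mean $1+\eps'$, where $0<\eps'<\eps\le1$, have $\|L^{-1}\|=1/\eps'$.
Now apply Lemma~\ref{lem:approx}.
\end{enumerate}
\end{remark}

\subsection{A norm bound}

Theorem~\ref{thm:spec} gives $\eps\|L^{-1}\|\ge2^{1/n}-1$, which becomes empty as $n\to\infty$.
The norm needs a different argument.
In this subsection we fix an SPR-MBT and a number $\ell\ge\|L^{-1}\|\ge1$.
We put $N=n(1-\ell^{-1/n})$, abbreviate $x^*$ to $x$, and define
\[
h=L^{-1}e-x,\qquad \tau=Lh,\qquad g_i=\frac{h_i}{y_i},\qquad E_{jk}=\frac{2x_jx_kh_jh_k}{\ell^2}.
\]
We bound $\rho(R)$ from below with a test vector of the form $v_i=y_i\varphi(g_i)$. There are three steps.
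\begin{description}
\item[Step 1.] Bound $\tau=h-Jh$ from below.
\item[Step 2.] Construct a convex, slowly decreasing function $\varphi$ adapted to that bound.
\item[Step 3.] Compare $Rv$ with $v$, one pair of offspring at a time.
\end{description}

\begin{lemma}\label{lem:tau}
We have $0<h\le\ell e$, and for every $i$,
\begin{align}
(\ell+2)\tau_i&\ge y_i\max\{\ell,g_i\},\label{tau1}\\
(\ell+2)\Bigl(\tau_i+\sum_{j,k}b_{ijk}E_{jk}\Bigr)&\ge y_i(2g_i-\ell).\label{tau2}
\end{align}
\end{lemma}

\begin{proof}
From $y=B(e\otimes e-x\otimes x)$ and $\tau=e-Lx=y+2B(x\otimes x)$ we get
\begin{equation}\label{ids}
y_i=\sum_{j,k}b_{ijk}(1-x_jx_k),\quad
\tau_i=\sum_{j,k}b_{ijk}(1+x_jx_k),\quad
h_i-\tau_i=\sum_{j,k}b_{ijk}(x_kh_j+x_jh_k).
\end{equation}
Hence $\tau\ge y>0$ and $h=L^{-1}\tau>0$. Also $h\le L^{-1}e\le\ell e$.

We use twice the inequality $P+Q\le1+PQ$ for $P,Q\in[0,1]$.
First, $x_kh_j+x_jh_k\le\ell(1+x_jx_k)$, so $h_i\le(\ell+1)\tau_i$.
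Together with $\tau\ge y$ this proves \eqref{tau1}.
Second, the choice $P=x_kh_j/\ell$, $Q=x_jh_k/\ell$ gives
\[
\frac2\ell(x_kh_j+x_jh_k)\le(1+x_jx_k)+(1-x_jx_k)+E_{jk}.
\]
Multiply by $\ell b_{ijk}$ and sum. By \eqref{ids},
$2h_i-\ell y_i\le(\ell+2)\tau_i+\ell\sum_{j,k}b_{ijk}E_{jk}$, which implies \eqref{tau2}.
\end{proof}

For Step 2, fix $0<\mu\le1/6$ and put
\[
G=\frac{\mu\ell^2}{8},\qquad D(t)=\max\bigl\{\ell,\ t,\ \min\{2t-\ell,\,G\}\bigr\}\quad(t\ge0).
\]
The function $D$ is positive and nondecreasing.
It follows \eqref{tau2} up to the level $G$, below which the terms $E_{jk}$ can be absorbed; this is the source of the constant $2$ in our result.

Number the phases so that $g_1\le\dots\le g_n$, and let $g_0=0$.
Let $\varphi$ be the function on $[0,g_n]$ that is affine on each $[g_{i-1},g_i]$ and satisfies
\begin{equation}\label{phi}
\varphi(g_n)=1,\qquad \varphi(g_{i-1})=\varphi(g_i)\Bigl(1+\mu\,\frac{g_i-g_{i-1}}{D(g_i)}\Bigr).
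\end{equation}
Then $\varphi$ is positive and decreasing. Its slope on $(g_{i-1},g_i)$ is $-s_i$, where $s_i=\mu\varphi(g_i)/D(g_i)$.
Since $s_1\ge\dots\ge s_n$, the function $\varphi$ is convex, and
\begin{equation}\label{support}
\lambda_i(t):=\varphi(g_i)-s_i(t-g_i)\le\varphi(t)\qquad(0\le t\le g_n,\ 1\le i\le n).
\end{equation}
Ties cause no difficulty, because $g_{i-1}=g_i$ implies $s_{i-1}=s_i$.

\begin{lemma}\label{lem:phi}
If $j\le k$, then
\begin{equation}\label{local}
\varphi(x_k^2g_j)-\varphi(g_j)\le6\mu y_k\,\varphi(x_k^2g_j).
\end{equation}
If $0<\delta<1$ and $y_k\ge\delta/\ell$, then
\begin{equation}\label{global}
\log\frac{\varphi(0)}{\varphi(g_k)}\le\frac\mu2\Bigl(N+4+\log\frac{16}{\delta^2\mu}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $t=x_k^2g_j$. Then $g_j-t\le2y_kg_j\le2h_k\le2\ell$, so $g_j\le t+2\ell\le3D(t)$.
To the right of $t$, the slopes of $\varphi$ have modulus at most $\mu\varphi(t)/D(t)$.
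Hence $\varphi(t)-\varphi(g_j)\le2y_kg_j\,\mu\varphi(t)/D(t)\le6\mu y_k\varphi(t)$, which is \eqref{local}.

Now let $y_k\ge\delta/\ell$, so that $g_k\le\ell^2/\delta$.
By \eqref{phi}, the left side of \eqref{global} is at most $\mu S$, where
$S=\sum_{i\le k}(g_i-g_{i-1})/D(g_i)$.
Write $\bar t=\max\{t,\ell\}$. For all $t\ge0$,
\begin{equation}\label{split}
\frac1{D(t)}\le\frac1{2\bar t}+\frac{\ell}{2\bar t^{\,2}}+\frac1{\max\{2t,G\}}.
\end{equation}
For $t\le\ell$ this follows from $D(t)\ge\ell$.
For $t>\ell$ it follows from $D(t)\ge2t-\ell$ if $2t-\ell\le G$, and from $D(t)\ge t$ otherwise.

The last two terms of \eqref{split} are nonincreasing in $t$, so their contributions to $S$ are at most their integrals over $[0,\ell^2/\delta]$.
These are at most $1$ and $\frac12+\frac12\log\frac{16}{\delta\mu}$, respectively.
For the first term, the identity $t=\bar t+\min\{t,\ell\}-\ell$ gives
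\[
\sum_{i\le k}\frac{g_i-g_{i-1}}{\bar g_i}\le1+\sum_{i\le k}\Bigl(1-\frac{\bar g_{i-1}}{\bar g_i}\Bigr).
\]
The $k$ ratios on the right have product $\ell/\bar g_k\ge\delta/\ell$.
Append $n-k$ ratios equal to $1$ and apply the arithmetic--geometric mean inequality.
The last sum is then at most
\[
n\bigl(1-(\delta/\ell)^{1/n}\bigr)\le n(1-\ell^{-1/n})+n(1-\delta^{1/n})\le N+\log(1/\delta).
\]
So the first term of \eqref{split} contributes at most $\frac12(1+N+\log(1/\delta))$.
Adding the three contributions proves \eqref{global}.
\end{proof}

The next lemma carries out Step 3.

\begin{lemma}\label{lem:main}
Suppose that $0<\mu\le1/6$, $0<\delta<1$ and
\begin{equation}\label{cond}
6\mu\exp\Bigl[\frac\mu2\Bigl(N+4+\log\frac{16}{\delta^2\mu}\Bigr)\Bigr]\le1 .
\end{equation}
Then $(\ell+2)\eps\ge\mu(1-19\delta)$.
\end{lemma}

\begin{proof}
Put $v_i=y_i\varphi(g_i)>0$.
Let $\chi_i=1$ if $D(g_i)>\max\{\ell,g_i\}$, and $\chi_i=0$ otherwise.
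If $\chi_i=1$, then $D(g_i)=\min\{2g_i-\ell,G\}$. So in both cases Lemma~\ref{lem:tau} gives
\[
(\ell+2)\Bigl(\tau_i+\chi_i\sum_{j,k}b_{ijk}E_{jk}\Bigr)\ge y_iD(g_i).
\]
Define
\[
T_{ijk}=\lambda_i(0)(1-x_jx_k)-s_i(x_kh_j+x_jh_k)+\chi_is_iE_{jk}.
\]
By \eqref{ids} and the identity $\lambda_i(0)y_i-s_ih_i=v_i$,
\begin{equation}\label{gain}
\sum_{j,k}b_{ijk}T_{ijk}=v_i+s_i\Bigl(\tau_i+\chi_i\sum_{j,k}b_{ijk}E_{jk}\Bigr)\ge\Bigl(1+\frac{\mu}{\ell+2}\Bigr)v_i .
\end{equation}

We next bound $T_{ijk}$ from above. It is symmetric in $j$ and $k$, so assume $j\le k$.
Since $1-x_jx_k=y_j+x_jy_k$,
\begin{equation}\label{three}
T_{ijk}=y_j\lambda_i(x_kg_j)+x_jy_k\lambda_i(g_k)+\chi_is_iE_{jk}.
\end{equation}
We claim that
\begin{equation}\label{pair}
T_{ijk}\le y_j\varphi(x_k^2g_j)+x_jv_k .
\end{equation}

Suppose first that $\chi_i=0$ or $g_k\le\ell^2/2$. Then $\chi_iE_{jk}\le x_ky_kh_j$.
So the first and third terms of \eqref{three} add up to at most $y_j\lambda_i(x_k^2g_j)$, and \eqref{support} gives \eqref{pair}.

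Suppose instead that $\chi_i=1$ and $g_k>\ell^2/2$.
Then $\max\{\ell,g_i\}<D(g_i)\le G$. This implies $\ell>8/\mu>4$ and
\[
\frac{\lambda_i(0)}{s_i}=g_i+\frac{D(g_i)}{\mu}\le\frac{2G}{\mu}=\frac{\ell^2}4<\frac{g_k}2 .
\]
Thus the second term of \eqref{three} is at most $-s_ix_jh_k/2$.
The third is at most $2s_ix_jh_k/\ell\le s_ix_jh_k/2$.
Hence $T_{ijk}\le y_j\varphi(x_kg_j)\le y_j\varphi(x_k^2g_j)$, and \eqref{pair} holds again.

If $y_k\ge\delta/\ell$, then \eqref{global} and \eqref{cond} give $6\mu\varphi(0)\le\varphi(g_k)$.
By \eqref{local} we get $\varphi(x_k^2g_j)\le\varphi(g_j)+v_k$, and \eqref{pair} yields
$T_{ijk}\le v_j+y_jv_k+x_jv_k=v_j+v_k$.
If $y_k<\delta/\ell$, then \eqref{local} gives $(1-6\mu\delta/\ell)\varphi(x_k^2g_j)\le\varphi(g_j)$.
In either case,
\[
(1-6\mu\delta/\ell)\,T_{ijk}\le v_j+v_k ,
\]
and the factor on the left is positive.
Since $(Rv)_i=\sum_{j,k}b_{ijk}(v_j+v_k)$, it follows from \eqref{gain} that
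\[
Rv\ge\Bigl(1+\frac\mu{\ell+2}\Bigr)\Bigl(1-\frac{6\mu\delta}{\ell}\Bigr)v .
\]
As $v>0$, the scalar on the right is at most $\rho(R)$. Using $\ell\ge1$ and $\mu\le1/6$, we conclude that
\[
(\ell+2)\eps\ge\mu-6\mu\delta\,\frac{\ell+2+\mu}{\ell}\ge\mu(1-19\delta).\qedhere
\]
\end{proof}

Two choices of $\mu$ and $\delta$ now give the norm bound.

\begin{theorem}\label{thm:norm}
Consider an SPR-MBT with $n$ phases and $\|L^{-1}\|\le\ell$, and let $N=n(1-\ell^{-1/n})$. Then
\begin{equation}\label{explicit}
(\ell+2)\,\eps\ge\frac{\log(N+15)}{6(N+15)} .
\end{equation}
Moreover, there is an absolute constant $N_0$ such that, if $N\ge N_0$,
\begin{equation}\label{asymp}
\ell\,\eps\ge\frac2N(\log N-\log\log N-4).
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{explicit}, take $M=N+15$, $\mu=(\log M)/(3M)<1/6$ and $\delta=1/38$.
Since $4+\log(16\cdot38^2)<15$, the left side of \eqref{cond} is at most
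\[
6\mu\exp(\mu M/2)\,\mu^{-\mu/2}=\frac{2\log M}{M^{5/6}}\,\mu^{-\mu/2}<0.6\cdot1.21<1 .
\]
Here we used that $M^{-5/6}\log M$ decreases for $M\ge15$, and that $\mu^{-\mu/2}<1.21$ for all $\mu>0$.
Lemma~\ref{lem:main} gives $(\ell+2)\eps\ge\mu/2$.

For \eqref{asymp}, take $\mu=\delta=\frac2N(\log N-\log\log N-3)$.
As $N\to\infty$, the left side of \eqref{cond} tends to $12\exp(-3)<1$.
Since $\ell\ge\exp(N)$, Lemma~\ref{lem:main} gives, for large $N$,
\[
\ell\eps\ge\mu(1-19\mu)(1-2\exp(-N))=\frac2N\bigl(\log N-\log\log N-3-o(1)\bigr),
\]
where the error term depends only on $N$.
\end{proof}

\begin{remark}
The right side of \eqref{explicit} decreases in $N$. So \eqref{explicit} remains true with $N$ replaced by $n$ or by $\log\ell$.
With $\ell=\|L^{-1}\|$, the second choice gives an inequality that involves only $\rho(R)$ and $\|L^{-1}\|$ and holds for every SPR-MBT.
\end{remark}

\section{Examples and sharpness}\label{sec:ex}

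We test the bounds on trees that can be solved exactly. Each tree is specified by its QVE.

\begin{example}\label{ex:two}
Consider
\[
x_1=x_2^2,\qquad x_2=\tfrac7{15}+\tfrac8{15}x_1^2 .
\]
By convexity, the only nonnegative roots of $t=\frac7{15}+\frac8{15}t^4$ are $\frac12$ and $1$.
So $x^*=(\frac14,\frac12)^\top$, and
\[
R=\begin{bmatrix}0&2\\ 16/15&0\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\ 4/15&0\end{bmatrix}.
\]
This is an SPR-MBT with $\rho(R+J)=2$ but $\rho(R)+\rho(J)=(\sqrt{32}+2)/\sqrt{15}<1.98$.
\end{example}

\begin{example}\label{ex:cycle}
For $n\ge2$ and $0\le r<1$, consider
\begin{align*}
x_i&=rx_ix_n+(1-r)x_{i+1}x_n\qquad(1\le i<n-1),\\
x_{n-1}&=rx_{n-1}x_n+(1-r)x_1^2,\qquad x_n=1 .
\end{align*}
Here $x^*=(0,\dots,0,1)^\top$, and $J$ is triangular with diagonal $(r,\dots,r,0)$. Thus
\[
\rho(J)=r,\qquad \eps=(2^{1/(n-1)}-1)(1-r).
\]
By Lemma~\ref{lem:approx}, the best constant in \eqref{spec} for SPR-MBTs lies between $2^{1/n}-1$ and $2^{1/(n-1)}-1$.
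Taking $r=0$ and $n\to\infty$ shows that the infimum of $\rho(R)+\rho(J)$ over all SPR-MBTs is $1$.
\end{example}

\begin{example}\label{ex:delay}
Let $1\le m\le n-2$ and $\ell>1$. Put
\[
\theta=\ell^{-1/m},\qquad p=\frac{2}{(1-\theta)\ell},\qquad N_m=m(1-\theta),
\]
and assume that $p<1$.
The tree has phases $0,1,\dots,m$, and $n-m-1$ sterile phases in which an individual dies childless with probability one.
Let $s$ be one of the sterile phases, and read the index $m+1$ as $0$. The equations for the phases $0,\dots,m$ are
\[
x_0=x_0x_1,\qquad x_i=p(1-\theta)+(1-p)x_ix_s+p\theta x_{i+1}x_s\quad(1\le i\le m).
\]
An adult, in phase $0$, never dies. Its children must pass through $m$ juvenile stages, and a fraction $1/\ell$ of them do so.
The stages delay the growth of the population without increasing $\|L^{-1}\|$, as we now verify.

The minimal solution has $x_0^*=0$ and $y_i=\theta^{m+1-i}$ for $1\le i\le m$, so $y_1=1/\ell$.
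The only nonzero entries of $J$ are
\[
J_{00}=1-1/\ell,\qquad J_{ii}=1-p,\qquad J_{i,i+1}=p\theta,\qquad J_{is}\le1\qquad(1\le i\le m).
\]
Let $w$ equal $\ell$ on the phases $0,\dots,m$ and $1$ on the sterile phases.
Since $p(1-\theta)\ell=2$, we have $Lw\ge e$.
Hence $\rho(J)<1$ and $L^{-1}e\le w$. Equality holds in phase $0$, so $\|L^{-1}\|=\ell$.

The sterile rows of $R$ vanish.
On the other phases, the nonzero entries of $R$ are $R_{00}=R_{01}=1$, $R_{ii}=1-p$ and $R_{i,i+1}=p\theta$.
Therefore $\eps$ is the positive root of $\eps(\eps+p)^m=(p\theta)^m$.
In terms of $\sigma=\ell\eps$, this reads
\begin{equation}\label{sigma}
\sigma\Bigl(1+\frac{(1-\theta)\sigma}{2}\Bigr)^m=1 .
\end{equation}
In particular $\eps\|L^{-1}\|<1$.
For $m=n-2$ and $\ell\to\infty$, the limit of $\sigma$ is $\sqrt3-1$ when $n=3$, and about $0.34$ when $n=9$.
\end{example}

The last example matches Theorem~\ref{thm:norm}.

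\begin{theorem}\label{thm:sharp}
There is an absolute constant $N_1$ such that, whenever $N=n(1-\ell^{-1/n})\ge N_1$, the quantity defined in \eqref{defE} satisfies
\begin{equation}\label{twosided}
\log N-\log\log N-4\le\frac{N\ell}{2}\,\mathcal E(n,\ell)\le\log N-\log\log N .
\end{equation}
Consequently, with infima taken over SPR-MBTs,
\begin{align}
\inf\{(\rho(R)-1)\|L^{-1}\|:\ \text{$n$ phases}\}&\sim\frac{2\log n}{n}&&(n\to\infty),\label{cor1}\\
\inf\{\|L^{-1}\|:\ \rho(R)\le1+t,\ \text{$n$ arbitrary}\}&\sim\frac{2\log\log(1/t)}{t\log(1/t)}&&(t\downarrow0).\label{cor2}
\end{align}
\end{theorem}

\begin{proof}
The lower bound in \eqref{twosided} is \eqref{asymp}.
For the upper bound let $N>4$, and use Example~\ref{ex:delay} with $m=\min\{n-2,\lfloor\ell\rfloor\}$.
If $m=n-2$, then $N_m\ge(n-2)(1-\ell^{-1/n})\ge N-2$.
If $m=\lfloor\ell\rfloor$, then $N_m\ge\log\ell-(\log\ell)^2/(2m)\ge N-1$, because $(\log\ell)^2\le\ell\le2m$.
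In both cases $N_m\ge N-2>2$, so $p=2m/(N_m\ell)<1$ as required.

Keep $m$ fixed and build the same example with $\ell'$ slightly smaller than $\ell$.
By Lemma~\ref{lem:approx}, it is a limit of SPR-MBTs with $\|L^{-1}\|\le\ell$.
Letting $\ell'\uparrow\ell$ shows that $\ell\,\mathcal E(n,\ell)\le\sigma$, with $\sigma$ as in \eqref{sigma}.
Bernoulli's inequality $(1+\sigma/2)^{1-\theta}\le1+(1-\theta)\sigma/2$ now gives
\[
\sigma(1+\sigma/2)^{N-2}\le\sigma(1+\sigma/2)^{N_m}\le1 .
\]
For $\sigma_*=\frac2N(\log N-\log\log N)$ we have $\sigma_*(1+\sigma_*/2)^{N-2}\to2$ as $N\to\infty$.
Hence $\sigma\le\sigma_*$ for large $N$, which proves \eqref{twosided}.

We next show that, as $K\to\infty$,
\begin{equation}\label{uniform}
\ell\,\mathcal E(n,\ell)\ge(2-o(1))\frac{\log K}{K}\quad\text{uniformly over all $(n,\ell)$ with $N\le K$.}
\end{equation}
Given $\eta\in(0,1)$, choose $N_2\ge3$ such that \eqref{asymp} yields $\ell\,\mathcal E\ge(2-\eta)(\log N)/N$ for $N\ge N_2$.
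For $N_2\le N\le K$ this is at least $(2-\eta)(\log K)/K$.
For $N<N_2$, \eqref{explicit} and $\ell+2\le3\ell$ bound $\ell\,\mathcal E$ below by a positive constant independent of $K$.
This proves \eqref{uniform}.

The choice $K=n$ gives the lower bound in \eqref{cor1}.
The upper bound follows by letting $\ell\to\infty$ in \eqref{twosided}.
In the same way, taking $K=\log\ell$ in \eqref{uniform} and letting $n\to\infty$ in \eqref{twosided} gives
\[
\mathcal E(\ell):=\inf_n\mathcal E(n,\ell)\sim\frac{2\log\log\ell}{\ell\log\ell}\qquad(\ell\to\infty).
\]
Finally, fix $\eta\in(0,1)$ and let $\ell_\pm$ be $1\pm\eta$ times the right side of \eqref{cor2}.
Then $\mathcal E(\ell_\pm)\sim t/(1\pm\eta)$, so $\mathcal E(\ell_+)<t<\mathcal E(\ell_-)$ for small $t$.
The infimum in \eqref{cor2} therefore lies between $\ell_-$ and $\ell_+$.
\end{proof}

\begin{remark}
The trees supplied by Lemma~\ref{lem:approx} have $a>0$ and $B>0$.
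So Theorem~\ref{thm:sharp} is unchanged if the infima are restricted to trees with positive data, for which $R$ is primitive and $0<x^*<e$.
\end{remark}

\section{Conclusions}\label{sec:conc}

An SPR-MBT that is close to critical has a nearly singular Jacobian in the infinity norm, whatever its number of phases.
The scalar law $\|L^{-1}\|=1/\eps$ does not persist as a lower bound, and Theorem~\ref{thm:sharp} determines the largest possible loss, including its leading constant.
For the spectral radius the comparison necessarily depends on $n$, and its exact constant for irreducible supercritical Galton--Watson processes with finite means is $2^{1/n}-1$.
Within the smaller class of SPR-MBTs we have located that constant only between $2^{1/n}-1$ and $2^{1/(n-1)}-1$, and we leave its exact value for $n\ge2$ open.

\end{document}
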